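# Learning Random DNF Formulas from Negative Examples Almost up to the Satisfiability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random DNF with $t$ terms of length $k$ over $n$ variables is roughly balanced when $t\approx 2^k$, and it becomes a tautology when $t\approx 2^kn\ln 2$. We show that it can be learned in polynomial time over almost all of this range, given uniformly random negative examples. For every $K$ there are positive constants $\gamma,k_0,c$ such that, if $k_0\le k\le K\log n$ and $t\le(1-2^{-\gamma k})2^kn\ln 2$, our algorithm recovers the exact set of terms in time $n^c$ with probability $1-o(1)$. Equivalently, a random $k$-CNF with these parameters can be reconstructed from its random solutions, including at densities where no efficient way to find a solution is known. The previous exact learning result for random CNF from solutions required fixed $k$, density $t/n\le 2^{k-\tilde O(k^{4/5})}$ and time at least $n^k$, although it used fewer examples.

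**Key words and phrases:** computational learning theory, DNF formulas, average-case learning, random $k$-SAT, learning from satisfying assignments, cavity method

## 1 Introduction

### 1.1 Motivation and background

A DNF formula is an OR of terms, each of which is an AND of literals. The difficulty of Valiant's problem [18] of learning arbitrary DNF led Aizenstein and Pitt [4] to ask about random DNF. Jackson and Servedio [14] gave efficient algorithms that use only uniform random examples. They learn random formulas with $t$ terms of length $k\approx\log t$, for $t$ up to nearly $n^2$ in the monotone case and nearly $n^{3/2}$ in general. Jackson, Lee, Servedio and Wan [13] and Sellie [15] extended the monotone result to every polynomial size, and Sellie [16] did the same for non-monotone formulas.

These papers keep $t$ close to $2^k$, so that both labels are common. Jackson and Servedio contrast this choice with the study of random satisfiability. The negation of a random DNF is a random $k$-CNF, and it stays satisfiable until $t$ is about $n$ times larger: for large fixed $k$ the threshold lies at $t/n=2^k\ln2-O(1)$ [3, 11]. In most of this range the constant function 1 approximates the DNF very well, so prediction under the uniform distribution is trivial.

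Identifying the formula is far from trivial. Its structure is carried by the rare inputs on which it is false, and it is natural to give the learner random inputs of this kind. This is the setting of learning from satisfying assignments (see De, Diakonikolas and Servedio [10]), applied to the CNF. Can a random formula be learned efficiently for about as long as it has any negative examples?

The closest earlier work is by Feng, Yang, Yu and Zhang [12]. They treat fixed $k\ge10^5$ and $t/n\le2^{k-\tilde O(k^{4/5})}$, in a model that allows repeated variables in a clause. They show that Valiant's elimination algorithm learns a random $k$-CNF exactly from $\tilde O(n^{\exp(-\sqrt k)})$ solutions. That algorithm tests every possible clause, so it takes time $\Omega_k(n^k)$. They leave the extension to density $2^k/\mathrm{poly}(k)$ as an open problem.

There is reason to expect an obstacle just beyond that density. Above roughly $2^k(\ln k)/k$ the solutions shatter into exponentially many distant clusters, and most variables of a typical solution cannot be changed by local moves [2]. The best known polynomial-time algorithm for finding a solution stops at the same point [8].

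### 1.2 Our results

We show that this obstacle does not affect learning. Fix $K$, and let $k$ lie between a sufficiently large constant and $K\log n$. Our algorithm receives uniformly random negative examples of a random non-monotone DNF with
$$t\le(1-2^{-\gamma k})\,2^kn\ln2$$
terms, where $\gamma=\gamma(K)>0$. With probability $1-o(1)$ it outputs exactly the terms of the formula. It runs in time $n^c$, where $c$ depends only on $K$. The formal statement is Theorem 4.3.

The range of $t$ is optimal up to the factor $1-2^{-\gamma k}$. If the minus sign is replaced by a plus sign, the expected number of negative examples tends to zero. Taking $K=1$ gives a single exponent for all large constant $k$. For $k=\Theta(\log n)$, the theorem allows about $n$ times as many terms of a given length as the balanced setting of [14, 16]. Our constants are very large, and we do not match the sublinear sample bound of [12].

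As in [14], the algorithm uses low-order statistics to find literals that occur together, and then eliminates false candidates. Let $C$ be a clause of the CNF. If we condition a random solution on one literal of $C$ being true, then $C$ no longer constrains it. This lets us estimate what the marginals would be if $C$ were deleted. The literals of $C$ are exactly those whose marginals $C$ raises by the largest factor. For long clauses we use Fourier coefficients of constant order instead, as suggested in [14] and as done for balanced formulas in [13, 15, 16].

The analysis rests on two properties of the solutions.

1. Every assignment to $k$ variables that does not falsify a clause has inverse-polynomial probability, with an exponent depending only on $K$ (Corollary 3.7). This is a form of the *resilience* property of [12]. We prove it by a process that rebuilds the formula and discards literals that behave atypically. A discarded literal can be averaged out, which preserves the randomness of everything else.
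2. For $k\le(\log n)/200$, the squared covariances of all pairs of variables sum to $O(n)$, in a mean-square sense (Theorem 3.10).

The second proof combines a crude bound on overlaps with a cavity recursion, a strategy that Talagrand [17] used for the $p$-spin model. We do not claim decorrelation for fixed $k$ as a new phenomenon. Chen, Lonkar, Wang, Yang and Yin [6] proved replica symmetry up to density $2^k/\mathrm{poly}(k)$. The recent preprint [9] locates the condensation threshold for large fixed $k$ and counts solutions below it, using overlap bounds that are uniform under deletion of variables, as is our Lemma 3.2. We need quantitative estimates that allow $k$ to grow, and we prove them directly.

Section 2 fixes notation. Section 3 proves the properties of random formulas, Section 4 gives the algorithm, and Section 5 lists open questions.

## 2 Preliminaries

As in [14], a DNF $f$ drawn from $\mathcal D_n^{t,k}$ has $t$ independent terms, each uniform among the conjunctions of $k$ literals on distinct variables. We work with the CNF $F=\neg f$. In the analysis, the literals of each clause are listed in a uniformly random order. The *width* of a clause is its number of literals. Logarithms written $\log$ are binary.

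Assignments are points of $\{-1,1\}^n$. For a formula $G$, let $Z(G)$ be its number of solutions in $\{-1,1\}^n$, even if $G$ omits some variables. Let $\mu_G$ be the uniform distribution on these solutions. For a set $T$ of variables, $F_T$ consists of the clauses of $F$ that contain no variable of $T$.

For a distribution $\nu$, we use $\nu(\cdot)$ for both probabilities and expectations. Thus $\nu(\ell)$ is the probability that the literal $\ell$ is true, and $\nu(\sigma)$ is the probability of agreeing with the partial assignment $\sigma$. The mean vector of $\nu$ is $m(\nu)$, and its covariance matrix is $\Sigma(\nu)$. The *overlap* of two points is $R(x,x')=x\cdot x'/n$. The Euclidean norm is $|\cdot|$, and $\|\xi\|_q=(\mathbf E|\xi|^q)^{1/q}$.

### 2.1 Tail bounds

Besides the inequalities of Markov, Chebyshev and Hoeffding, we use two facts. If $R$ is the average of $n$ independent uniform signs and $0\le a<1$, then
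$$\mathbf E\,e^{anR^2/2}\le(1-a)^{-1/2}.\tag{2.1}$$
This follows by comparing the even moments of $\sqrt nR$ with those of a Gaussian.

**Burkholder's inequality** [5]: *For $q\ge2$ there is a constant $A_q$, independent of the dimension, such that martingale differences $\xi_1,\xi_2,\dots$ in a Euclidean space satisfy $\|\sum_i\xi_i\|_q\le A_q(\sum_i\|\xi_i\|_q^2)^{1/2}$.*

### 2.2 The learning model

The learner knows $n$ and $k$. It receives independent uniform points of $f^{-1}(0)$, that is, independent samples from $\mu_F$. It succeeds if it outputs the set of terms of $f$. The probability of success is taken over both $f$ and the examples. A draw of $f$ with no negative examples counts as a failure.

## 3 Properties of random formulas

### 3.1 Parameter settings

Fix a positive integer $K$ and set
$$\gamma=\frac1{100K},\qquad\delta=2^{-\gamma k},\qquad r=800K,\qquad B=\frac{\gamma k}{10},\qquad p=2^{-r-8}B .$$
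Let $c_1=6k/p+2(K+10)$, which depends only on $K$. Throughout we assume
$$k_0\le k\le K\log n,\qquad 1\le t\le(1-\delta)2^kn\ln2,$$
where $k_0$ is sufficiently large in terms of $K$. This forces $n$ to be large as well. Constants in $O(\cdot)$ may depend on $K$. Note that $\delta\ge n^{-1/100}$ and $\delta\ge2^{-k/100}$, while $\delta$ is smaller than any fixed power of $1/k$.

We say that the clauses are *short* if $k\le(\log n)/200$, and *long* otherwise. For short clauses, $t\le n^{1.005}$.

We will apply our lemmas after deleting one clause. So in this section $F$ is a random $k$-CNF with $t'$ clauses, where $t'\in\{t-1,t\}$. For $j=0,1,2,3$ define
$$Z_j=2^n(1-2^{-k})^t\,e^{-j\delta^2n/100}.$$
All four numbers exceed 1.

### 3.2 Two solutions are nearly orthogonal

Let $h$ denote binary entropy in natural units.

**Lemma 3.1.** *If $q\in[0,1]$ and $|2q-1|\ge\delta$, then $\ln2-h(q)-(1-\delta/2)q^k\ln2\ge\delta^2/4$.*

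*Proof.* For $q\le0.9$, use $\ln2-h(q)\ge(2q-1)^2/2$ and $0.9^k\le\delta^2/4$. For $0.9<q\le1-1/k$, we have $\ln2-h(q)>0.36$ and $q^k\ln2<0.26$. For $q=1-z$ with $z<1/k$, use $h(q)\le z\ln(e/z)$ and $q^k\le1-kz/2$. The left side is then at least
$$\delta/3+kz/4-z\ln(e/z)\ge\delta/3-e^{-k/4}\ge\delta^2/4.\qquad\square$$

Call a nonempty subset of the cube, or the uniform distribution $\nu$ on it, *spread* if two independent samples have $|R|>\delta$ with probability at most $e^{-\sqrt n}$. In that case
$$|m(\nu)|^2=n\,\mathbf E R\le2\delta n.\tag{3.1}$$
Call $F$ *regular* if, whenever $|T|\le n^{0.1}$, every set of at least $Z_3$ solutions of $F_T$ is spread. Call $F$ *good* if it is regular and $Z(F)\ge Z_2$.

**Lemma 3.2.** *$F$ is regular with probability at least $1-e^{-\sqrt n}$.*

*Proof.* Fix $T$ and two points that agree on a fraction $q$ of the coordinates. A random clause is falsified by at least one of them with probability at least $2^{1-k}-2^{-k}q^k$. The probability that this happens and the clause meets $T$ is at most $2^{1-k}k|T|/n$. Both points therefore satisfy $F_T$ with probability at most
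$$\bigl(1-2^{1-k}+2^{-k}(q^k+2k|T|/n)\bigr)^{t'}\le4(1-2^{-k})^{2t}\exp\bigl((1-\delta/2)nq^k\ln2+2k|T|\bigr).$$
There are at most $2^ne^{nh(q)}$ such pairs. By Lemma 3.1, the expected number of pairs of solutions of $F_T$ with $|R|>\delta$ is at most $4(n+1)Z_0^2e^{2k|T|-\delta^2n/4}$.

Recall that $\delta^2n\ge n^{0.98}$. By Markov's inequality and a union bound, with probability at least $1-e^{-\sqrt n}$ this number is at most $Z_0^2e^{-\delta^2n/8}\le Z_3^2e^{-\sqrt n}$ for every $T$. $\square$

The next proof is a version of the weighted second moment method of Achlioptas and Peres [3].

**Lemma 3.3.** *$\Pr[Z(F)<Z_1]\le2^{-k/5}+e^{-\sqrt n}$.*

*Proof.* We may take $t'=t$. Put $\beta=1/(2^k-k)$. Let $z_1,\dots,z_k\in\{-1,1\}$ be the truth values at $x$ of the literals of a clause $C$, with 1 meaning true. Define
$$w_C(x)=\mathbf 1[x\text{ satisfies }C]\Bigl(1-\beta\sum_iz_i\Bigr)=1-\beta-\beta\sum_{|A|\ge2}(-1)^{|A|}\prod_{i\in A}z_i,$$
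where $A$ ranges over subsets of $\{1,\dots,k\}$. These weights are nonnegative. Let $Y=\sum_x\prod_Cw_C(x)$. Then $\mathbf EY=2^n(1-\beta)^t\ge Z_0e^{-4k2^{-k}n}$.

Averaging over the signs and then the variables of $C$ gives
$$\mathbf E\,w_C(x)w_C(x')\le(1-\beta)^2+\beta^2\varphi(R),\qquad\varphi(R)=(1+R)^k-1-kR\ge 0.$$
Hence, with $R$ the overlap of two uniform points,
$$\mathbf EY^2/(\mathbf EY)^2\le\mathbf E\exp\bigl((1-\delta/2)\,2^{-k}\varphi(R)\,n\ln2\bigr).$$
For $R\le1/2$, Taylor's theorem gives $2^{-k}\varphi(R)\le aR^2/2$ with $a=k^2(3/4)^k$. By (2.1) this range contributes at most $1+a$. For $R>1/2$ we have $2^{-k}\varphi(R)\le((1+R)/2)^k$, so by Lemma 3.1 this range contributes at most $(n+1)e^{-\delta^2n/4}$. Chebyshev's inequality now gives $Y\ge\mathbf EY/2$, except with probability $4a+e^{-\sqrt n}$.

Let $d_i$ be the number of positive occurrences of $x_i$ in $F$ minus the number of negative ones. For every $x$,
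$$\prod_Cw_C(x)\le\exp\Bigl(-\beta\sum_id_ix_i\Bigr)\le\exp\Bigl(\beta\sum_i|d_i|\Bigr).$$
Since $\mathbf Ed_i^2=tk/n\le k2^k$, the last exponent is at most $2^{-k/4}n$, except with probability $2\sqrt k\,2^{-k/4}$. Outside the two exceptional events, $Z(F)\ge Ye^{-2^{-k/4}n}\ge Z_1$. $\square$

### 3.3 Every permitted pattern appears

Fix a set $S$ of $s$ variables with $1\le s\le(K+10)\log n$, an assignment $\sigma$ to $S$, and a number $0\le u\le2k\ln n$. We will bound $\mu_F(\sigma)$ from below. We start from $F_S$ and restore the missing constraints one at a time, keeping track of how many solutions are lost.

**Scanning a clause.** Call a satisfiable formula $A$ *robust* if every set containing at least a $3^{-k}$ fraction of its solutions, and nothing else, is spread. To *scan* a clause $C$ against $A$, start with $\nu=\mu_A$ and take the literals $\ell$ of $C$ in order. If $|\nu(\ell)-1/2|\le1/k$, *accept* $\ell$ and condition $\nu$ on $\ell$ being false. Otherwise *reject* $\ell$ and leave $\nu$ unchanged. If $C$ has width $w\le k$ and $i$ literals are rejected, then
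$$\mu_A(\neg C)\le(1/2+1/k)^{w-i}\le2^{i+3-w}.\tag{3.2}$$
If $A$ is robust, every distribution met in the scan is spread. By (3.1), each such distribution would reject the literals of at most $k^2\delta n/2$ variables. To *trim* a scanned clause is to delete its first $r$ rejected literals.

**The process.** We maintain a set $T$ of pinned variables, an *active* formula $A$ and a *waiting* list $W$. The clauses of $A$ and $W$ avoid $T$. Before each scan we check that $A$ is robust, and we *abort* if it is not.

- *Stage 0.* Pin $T=S$ according to $\sigma$. Discard the satisfied clauses of $F$, and delete the false literals from the others. Clauses that lost no literal form $A=F_S$. Those that lost exactly one are called *ordinary*. The rest form $W$.
- *Stage 1.* Scan each ordinary clause in turn against the current $A$. If fewer than $k/10$ literals are rejected, add the whole clause to $A$. Otherwise trim it and put it in $W$.
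- *Stage 2.* Repeat the following until $W$ is empty or contains an empty clause.
  - If some waiting clause has width $w>k/2$, scan the first such clause. If fewer than $r$ literals are rejected, move the whole clause to $A$ at *cost* $2^{r+3-w}$. Otherwise trim it and leave it in $W$.
  - If there is no such clause, take the first waiting clause of minimum width and pin its first literal to true, at cost 1. Discard all clauses that this satisfies. Delete the opposite literal wherever it occurs, and move each active clause shortened in this way to $W$.

A *collision* occurs each time a pin in Stage 2 shortens a clause that was already waiting. Giving priority to short clauses is familiar from satisfiability heuristics such as that of [7].

The formula $A$ always contains $F_T$. A pin cannot decrease $Z(A)$. By (3.2), moving a clause to $A$ in Stage 2 decreases $\ln Z(A)$ by at most the cost of the move. Trimming only strengthens a clause. So if $W$ becomes empty, every solution of $A$ that agrees with the pins is a solution of $F$ extending $\sigma$.

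Put $\rho=\delta^{-1/2}\le n^{1/200}$ and $\varepsilon=(k^3\delta)^r$. Our choice of $r$ gives
$$\varepsilon\rho^r\le\delta^{r/4}=4^{-k}.\tag{3.3}$$

We first show that the loss in Stage 1 hardly depends on $\sigma$. For an ordinary clause, let $Y$ be the decrease in $\ln Z(A)$ when it is processed. If the process aborts before processing it, put $Y=2^{1-k}$. Let $D_\sigma$ be the sum of these quantities.

**Lemma 3.4.** *There is a number $0\le\lambda\le2ks$ such that, with probability at least $1-2e^{-u}$, every assignment $\sigma'$ to $S$ satisfies $|D_{\sigma'}-\lambda|\le(u+2s)/p$.*

*Proof.* Fix $\sigma'$ and condition on all occurrences of the variables of $S$. The ordinary clauses are then independent uniform clauses of width $k-1$ on the other variables, and they are independent of $F_S$.

Consider the next ordinary clause $C$ while $A$ is robust. The random variable $X=\mu_A(\neg C)$ has conditional mean exactly $2^{1-k}$. The clause is trimmed with probability at most $\binom kr(k^2\delta)^r\le4^{-k}$. Otherwise $X\le2^{4-0.9k}$ by (3.2), and $Y=-\ln(1-X)$. Therefore $0\le Y\le2^{5-0.9k}$, and the conditional mean of $Y$ is within $2^{-1.7k}$ of $2^{1-k}$. Since $p\le k$,
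$$\mathbf E[e^{\pm pY}\mid\text{past}]\le1\pm p2^{1-k}+2^{-1.5k}.$$
This also holds after an abort.

Each clause is ordinary independently, with a probability $\pi\le ks/n$ that does not depend on $\sigma'$. With $\lambda=t'\pi2^{1-k}$ we get
$$\mathbf E\,e^{\pm pD_{\sigma'}}\le\bigl(1+\pi(\pm p2^{1-k}+2^{-1.5k})\bigr)^{t'}\le e^{\pm p\lambda+s}.$$
Apply Markov's inequality and sum over the $2^s$ assignments. $\square$

We control Stage 2 with a potential function. Set
$$L=k\ln n,\qquad b_w=B2^{-k}\rho^{k-1-w},\qquad\Theta=2e^{s+u}\le n^{3k}.$$
At a given moment, let $j$ be the number of Stage 2 pins so far, "col" the number of collisions so far, and "ord" the number of unprocessed ordinary clauses. Writing $|C|$ for the width of $C$, define
$$\Psi=e^{p\cdot\mathrm{cost}}\;n^{\mathrm{col}/2}\Bigl(1+\frac{2^{-k}}k\Bigr)^{\mathrm{ord}}\prod_{C\in W}\bigl(1+b_{|C|}\bigr)\prod_{C\in A,\ |C|<k}\Bigl(1+\frac{(L-j)k}n\,b_{|C|-1}\Bigr).$$
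The process *overflows* if $\Psi$ ever reaches $\Theta$. We follow $\Psi$ only up to that moment. Before it, $j\le\mathrm{cost}\le(\ln\Theta)/p\le L-1$, so all the factors are at least 1.

**Lemma 3.5.** *The process overflows with probability at most $e^{-u}$.*

*Proof.* The *transcript* of the process records the following.

- For Stage 0 and for each pin: the pinned literals, and the positions and signs of all occurrences of their variables in the current clauses.
- For each scan: whether the clause was trimmed and, if so, the $r$ deleted positions.

A transcript $\omega$ determines $T$, the width and status of every current clause, the type of the next step, and $\Psi$. Let $U_\omega$ be the law of independent uniform clauses of these widths on the unpinned variables.

Give each step a weight. A scan without trimming has weight 1. Trimming a specified set of positions has weight $(k^2\delta)^r$. An outcome of Stage 0 has weight equal to its probability, and an outcome of a pin has weight equal to its probability under $U_\omega$. Let $\mathrm{wt}(\omega)$ be the product of the weights along $\omega$. We claim that for every list $\mathbf C$ of clauses,
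$$\Pr[\text{the process produces }\omega\text{, and its clauses are then }\mathbf C]\le\mathrm{wt}(\omega)\,U_\omega(\mathbf C).\tag{3.4}$$

We argue by induction on the number of steps. Revealing the occurrences of pinned variables leaves the remaining parts of independent uniform clauses independent and uniform. This handles Stage 0 and the pins. A scan without trimming changes no clause.

For a trim, fix the deleted positions and the resulting list. Every retained literal before the last deleted position was accepted. So the distributions against which the deleted literals were tested are determined by the data we have fixed. They are spread, since the process did not abort. Under $U_\omega$, given the resulting list, each deleted literal in turn has a uniform variable among at least $n/2$ choices. The probability that all $r$ are rejected is thus at most $(k^2\delta)^r$. This proves (3.4).

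Next we check that, before overflow, the weighted sum of $\Psi$ over the outcomes of a step is at most its current value. We use (3.3) and the bound $LkB\rho/n\le n^{-0.9}$.

*A scan in Stage 1.* The factor $1+2^{-k}/k$ is replaced by factors whose weighted sum is at most
$$1+\frac{Lk}nb_{k-2}+\varepsilon(1+b_{k-1-r})\le1+n^{-0.9}2^{-k}+2\cdot4^{-k}\le1+2^{-k}/k.$$

*A scan in Stage 2.* For $k/2<w<k$ we have $p2^{r+3-w}\le\min\{1/2,\,b_w/16\}$ and $b_w\ge2^{-k}$. The factor $1+b_w$ is replaced by at most
$$e^{p2^{r+3-w}}\Bigl(1+\frac{Lk}n\rho b_w\Bigr)+\varepsilon(1+\rho^rb_w)\le1+\frac{b_w}8+2n^{-0.9}b_w+4^{-k}(1+b_w)\le1+b_w.$$

*A pin.* Under $U_\omega$ the clauses other than the chosen one are affected independently, and each is shortened with probability at most $k/n$. The contributions are as follows.

- The cost contributes $e^p$.
- The active clauses of width $k$ contribute at most $(1+kb_{k-1}/n)^{t'}\le e^{kB}\le2^{0.15\gamma k^2}$ in expectation.
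- The expected factor of any other active clause does not increase, because $L-j$ drops by 1.
- There are at most $\log\Theta\le3k\log n$ waiting clauses, since each has width at most $k/2$ and so has factor at least 2. Including the charge for a collision, the factor of each grows by at most $1+k\rho/\sqrt n$ in expectation. Together they contribute at most 2.
- The chosen clause disappears. Its factor was at least $2^{-k}\rho^{k/2-1}\ge2^{\gamma k^2/4-2k}$.

The last item outweighs the other four.

Finally, in Stage 0 a clause loses $i$ literals with probability at most $(ks/n)^i$. The expected initial value of $\Psi$ is therefore at most
$$\exp\Bigl(t'\,\frac{ks}n\cdot\frac{2^{-k}}k+t'\sum_{i=2}^k\Bigl(\frac{ks}n\Bigr)^ib_{k-i}\Bigr)\le2e^s.$$
The tree of transcripts is finite. It follows that the transcripts at which $\Psi$ first reaches $\Theta$ have total weight at most $2e^s/\Theta=e^{-u}$. Now apply (3.4). $\square$

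**Theorem 3.6.** *The probability that $F$ is good, $\sigma$ falsifies no clause of $F$, and $\mu_F(\sigma)<e^{-s-3u/p}$ is at most $3e^{-u}+n^{-1.4k}$.*

*Proof.* The probability that two clauses each have more than $3k/4$ variables in $S$ is at most $(t2^k(s/n)^{3k/4})^2\le n^{-1.4k}$. Assume that this does not happen, that the conclusion of Lemma 3.4 holds, and that the process for $\sigma$ does not overflow. Assume also that $F$ is good and that $\sigma$ falsifies no clause.

*There is no abort.* Throughout the process for $\sigma$, and throughout Stage 1 for every $\sigma'$, we have $|T|\le s+L\le n^{0.1}$ and
$$Z(A)\ge Z(F_S)\,e^{-O(\log^2n)}\ge3^kZ_3.$$
Since $A$ contains $F_T$ and $F$ is regular, $A$ is robust.

*No clause becomes empty.* Let $\kappa=\lceil k/4\rceil$. When Stage 2 starts, at most one clause has width below $\kappa$. This exceptional clause is nonempty, and the first pin removes it. Any other clause can fall below width $\kappa$ only by collisions, so at width $w$ it has suffered at least $\kappa-w$ of them.

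Suppose a clause reaches width 0. For each $w=\kappa,\dots,1$ it went from width $w$ to $w-1$ at a pin that removed another clause of width at most $w$. These $\kappa$ removed clauses are distinct, and at most one is exceptional. So there were at least $(\kappa-1)(\kappa-2)/2>6k$ collisions. This contradicts $\Psi<n^{3k}$.

*Counting.* The process therefore ends with $W$ empty, at total cost at most $(s+u+1)/p$. Let $N_{\sigma'}$ be the number of solutions of $F$ extending $\sigma'$. Each Stage 2 pin halves our count of solutions and was charged 1, so
$$N_\sigma\ge2^{-s}Z(F_S)\,e^{-D_\sigma-(s+u+1)/p}.$$
Every solution of $F$ extending $\sigma'$ satisfies the active formula at the end of Stage 1 for $\sigma'$. Hence $N_{\sigma'}\le2^{-s}Z(F_S)e^{-D_{\sigma'}}$. Since $p\ge20$,
$$\mu_F(\sigma)=\frac{N_\sigma}{\sum_{\sigma'}N_{\sigma'}}\ge2^{-s}e^{-(3u+6s)/p}\ge e^{-s-3u/p}.\qquad\square$$

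A fixed $\sigma$ falsifies some clause with probability at most $t(s/n)^k\le n^{-0.9k}$. There are at most $n^k$ clauses of width $k$, up to the order of their literals. Taking $u=2k\ln n$ for (i) and (ii), and $u=4\ln n$ for (iii), gives the following.

**Corollary 3.7.**

(i) *For a fixed assignment $\sigma$ to at most $(K+10)\log n$ variables,*
$$\Pr[F\text{ is good and }\mu_F(\sigma)<n^{-c_1}]\le n^{-0.8k}.$$

(ii) *The probability that $F$ is good and some width-$k$ clause $C$ not in $F$ has $\mu_F(\neg C)<n^{-c_1}$ is at most $n^{-0.3k}$.*

(iii) *For short clauses and a fixed assignment $\sigma$ to at most $k+1$ variables,*
$$\Pr[F\text{ is good and }\mu_F(\sigma)<n^{-0.01}]\le4n^{-4}.$$

For constant $k$, the failure probability in Lemma 3.3 does not tend to zero. We can now improve it by a concentration argument (compare [1]).

**Lemma 3.8.** *For short clauses, $F$ is good with probability at least $1-2n^{-30}$.*

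*Proof.* By Lemma 3.2 it suffices to show $\Pr[Z(F)<Z_2]\le n^{-30}$, and we may take $t'=t$. Let $H(F)=\ln\max\{Z(F),Z_2\}\in[0,n]$. Let $F'$ be $F$ without a given clause, and let $\ell$ be the first literal of that clause.

The difference $\xi=H(F')-H(F)$ is nonnegative. It vanishes if $Z(F')<Z_2$, and otherwise it is at most $-\ln\mu_{F'}(\ell)$. By Lemma 3.2 and Corollary 3.7(i), $\xi\le c_1\ln n$ except with probability $2n^{-0.8k}$. Thus $\|\xi\|_{100}=O(\log n)$.

The increments of the clause exposure martingale of $H$ have $L^{100}$ norm at most $2\|\xi\|_{100}$. Burkholder's inequality gives $\|H-\mathbf EH\|_{100}\le n^{0.6}$, so $|H-\mathbf EH|\le n^{0.9}$ except with probability $n^{-30}$. Lemma 3.3 then implies $\mathbf EH\ge\ln Z_1-n^{0.9}$. Since $\ln Z_1-2n^{0.9}>\ln Z_2$, the lemma follows. $\square$

### 3.4 Most pairs of variables are nearly uncorrelated

In this subsection the clauses are short. For a distribution $\nu$ define
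$$I_i(\nu)=\bigl|m(\nu\mid x_i=1)-m(\nu\mid x_i=-1)\bigr|,\qquad J(\nu)=\frac1n\sum_iI_i(\nu)^4\le16n^2,$$
with $I_i=0$ if $x_i$ is constant under $\nu$. For a formula $G$ these symbols refer to $\mu_G$, and we set $I_i$, $J$ and $\Sigma$ to zero if $G$ is unsatisfiable. Row $i$ of $\Sigma(\nu)$ has length at most $I_i(\nu)$, so
$$\frac1n\sum_{i,j}\Sigma(\nu)_{ij}^2\le J(\nu)^{1/2}.\tag{3.5}$$

For a clause $C$, let $\Delta(G,C)=m(\mu_{G\wedge C})-m(\mu_G)$, taken to be zero if $G\wedge C$ is unsatisfiable. We write $\mathbf E_\ell$ for the average over all $2n$ literals.

**Lemma 3.9.** *Fix $G$. Let $C$ be a uniform clause of width $w\in[0.9k,k]$ on a given set of at least $n-3\log n$ variables, and let $\Delta=\Delta(G,C)$.*

(i) $|\mathbf E\Delta|\le2^{-k/2}\|\Delta\|_4$.

(ii) *If $\mu_G$ is spread, then $\mathbf E|\Delta|^4\le2^{-3k}\bigl(1+J(G)+\mathbf E_\ell J(G\wedge\ell)\bigr)$.*

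*Proof.* We may assume that $G$ is satisfiable. Let $\nu=\mu_G$ and $C=\ell_1\vee\dots\vee\ell_w$. Let $g_a$ be the indicator that $\ell_a$ is false. Put $X=\nu(\neg C)$ and $V=\mathrm{Cov}_\nu(g_1\cdots g_w,\,x)\in\mathbb R^n$. Then $(1-X)\Delta=-V$, even when $X=1$.

Each point falsifies $C$ with probability $2^{-w}$, so $\mathbf EV=0$ and $\mathbf E\Delta=\mathbf E[X\Delta]$. Part (i) follows from Hölder's inequality and $\mathbf EX^{4/3}\le\mathbf EX=2^{-w}$.

For (ii) we may take the $\ell_a$ independent and uniform among all $2n$ literals. This loses at most a factor of 2 in the expectation of a nonnegative quantity.

*A general estimate.* Let $\eta$ be any distribution and $\mathcal L$ any set of literals. A bar denotes centering under $\eta$. Expanding each $g_a=\eta(g_a)+\bar g_a$ gives
$$\mathrm{Cov}_\eta(g_1\cdots g_j,\,x)=\sum_{\emptyset\ne A\subseteq\{1,\dots,j\}}\ \prod_{a\notin A}\eta(g_a)\cdot\eta\Bigl(\bar x\prod_{a\in A}\bar g_a\Bigr).\tag{3.6}$$
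Let $E_j=\mathbf E\bigl[\mathbf 1[\ell_1,\dots,\ell_j\in\mathcal L]\;|\eta(\bar x\,\bar g_1\cdots\bar g_j)|^4\bigr]$. By the bound on the rows of $\Sigma(\eta)$, we have $E_1\le J(\eta)$.

Let $\langle\cdot\rangle$ average over independent samples $x^1,\dots,x^4$ from $\eta$, and put $\bar R_{ab}=\bar x^a\cdot\bar x^b/n$. Let $v=\langle\bar R_{12}^2\rangle$, so that $nv\le J(\eta)^{1/2}$ by (3.5). Put
$$Q=\frac1{16n}\sum_i\theta_i\,\bar x^1_i\bar x^2_i\bar x^3_i\bar x^4_i,$$
where $\theta_i$ is the fraction of the two literals of $x_i$ that lie in $\mathcal L$. Note that $|Q|\le|\mathcal L|/(2n)\le 1$. Expanding the fourth power and using symmetry,
$$E_j=n^2\langle\bar R_{12}\bar R_{34}Q^j\rangle\le n^2\langle\bar R_{12}^2|Q|^j\rangle.\tag{3.7}$$
For fixed $x^1,x^2$ we have $Q=\frac1n\sum_i\alpha_i\bar x^3_i\bar x^4_i$ with $|\alpha_i|\le1/4$. So for even $q$, the average of $Q^q$ over $x^3,x^4$ is
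$$n^{-q}\sum_{i_1,\dots,i_q}\alpha_{i_1}\cdots\alpha_{i_q}\,\eta(\bar x_{i_1}\cdots\bar x_{i_q})^2\le\langle(\bar R_{12}/4)^q\rangle.\tag{3.8}$$

*Clauses with a literal of probability at least $1/4$.* For these, $|\Delta|\le4|V|$. Take $\eta=\nu$, and let $\mathcal L$ contain all literals. With $m=m(\nu)$,
$$\bar R_{12}=R(x^1,x^2)-\frac{x^1\cdot m}n-\frac{x^2\cdot m}n+\frac{|m|^2}n.$$
Here $x^1\cdot m/n$ is the conditional mean of $R$ given $x^1$. Since $\nu$ is spread, Markov's inequality and (3.1) give $|\bar R_{12}|\le7\delta$, except with probability $3e^{-\sqrt n}/\delta$. Always $|\bar R_{12}|\le4$.

For even $q$ with $2\le q\le k$, the right side of (3.8) is therefore at most $(2\delta)^{q-2}(v+1/n)$. For $j\ge2$, use this in (3.7) with $q=2\lfloor j/2\rfloor$. Since $2\delta\le k^{-4}$, we obtain
$$E_j\le2k^{4(3-j)}(1+J(G))\qquad(1\le j\le k).$$
Also $\|\nu(g_a)\|_4\le1/2+1/k$, by (3.1). The triangle inequality in (3.6) now gives
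$$\|V\|_4\le k^3\Bigl(\frac12+\frac2k\Bigr)^w(2+2J(G))^{1/4}=O\bigl(k^32^{-0.9k}\bigr)\,(1+J(G))^{1/4}.$$

*The remaining clauses.* Now let $\mathcal L=\{\ell:\nu(\ell)<1/4\}$. By (3.1), $|\mathcal L|/(2n)\le\zeta:=4\delta$. For any $\eta$, (3.7) and (3.8) with $q=2$ give $E_j\le\zeta^{j-2}J(\eta)$ for $j\ge2$, and this also holds for $j=1$. By (3.6),
$$\mathbf E\bigl[\mathbf 1[\ell_1,\dots,\ell_j\in\mathcal L]\;|\mathrm{Cov}_\eta(g_1\cdots g_j,\,x)|^4\bigr]\le16^j\zeta^{j-2}J(\eta).\tag{3.9}$$

Suppose $X<1$, and split the event $C$ according to its first true literal. Write $\nu_j=(\nu\mid\ell_j)$, and omit the indices with $\nu(\ell_j)=0$. Then
$$\Delta=\sum_j\frac{\nu(\ell_j)}{1-X}\;\nu_j\bigl(g_1\cdots g_{j-1}\,(x-m(\nu))\bigr).$$
Each coefficient is at most 1, however small $1-X$ may be. Hence
$$|\Delta|\le\sum_j\Bigl(|\mathrm{Cov}_{\nu_j}(g_1\cdots g_{j-1},\,x)|+|m(\nu_j)-m(\nu)|\Bigr).$$
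Bound the first term by conditioning on $\ell_j$ and applying (3.9) with $\eta=\nu_j$. The second term is at most $I_i(\nu)$, where $x_i$ is the variable of $\ell_j$. Each literal that does not appear in a term contributes a further factor $\zeta$. Thus
$$\mathbf E\bigl[\mathbf 1[\ell_1,\dots,\ell_w\in\mathcal L]\;|\Delta|^4\bigr]\le(2k)^416^k\zeta^{w-3}\bigl(J(G)+\mathbf E_\ell J(G\wedge\ell)\bigr).$$
Since $\zeta^{w-3}=2^{-\Omega(k^2)}$, adding the two cases proves (ii). $\square$

A variable lies in at most about $k2^k$ clauses. By part (i) their effects add up essentially as a martingale, and by part (ii) the total effect is a contraction.

**Theorem 3.10.** *For short clauses, $\mathbf E\bigl(\sum_{i,j}\Sigma(\mu_F)_{ij}^2\bigr)^2\le220n^2$.*

*Proof.* By (3.5) it suffices to show $\mathbf EJ(F)\le220$. Let $M=\lceil2\log n\rceil$. For $j\le M+1$, let $\mathcal T_j$ record the positions and signs of all occurrences of $x_1,\dots,x_j$ in $F$. The *$j$-remainder* of a clause consists of its other literals. Given $\mathcal T_j$, the remainders are independent uniform clauses of known widths on $x_{j+1},\dots,x_n$.

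A *level-$j$ formula* is formed as follows, with all choices depending only on $\mathcal T_j$. Choose an assignment $\sigma$ to $x_1,\dots,x_j$. Choose a set of clauses that includes all those avoiding these variables and none of those satisfied by $\sigma$. Take the conjunction of their $j$-remainders. Let $\Phi_j$ be the maximum of $\mathbf E[J(G)\mid\mathcal T_j]$ over level-$j$ formulas $G$. Then $\Phi_0=\mathbf EJ(F)$.

Let $\mathcal B$ be the event that at least one of the following holds:

- $F$ is not good;
- some clause has more than $k/10$ variables among $x_1,\dots,x_{M+1}$;
- some assignment to $x_1,\dots,x_{M+1}$ has $\mu_F$-probability below $n^{-c_1}$.

The second has probability at most $t2^k((M+1)/n)^{k/10}$. With Lemma 3.8 and Corollary 3.7(i), this gives $\Pr[\mathcal B]\le3n^{-30}$. Outside $\mathcal B$, every level-$j$ formula has at least $Z_2n^{-c_1}\ge Z_3$ solutions, so by regularity its solution set is spread. Put $P_j=\Pr[\mathcal B\mid\mathcal T_j]$.

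Fix $j<M$ and a level-$j$ formula $G$. We have $I_i(G)\le2$ for $i\le j$, and the other variables are exchangeable given $\mathcal T_j$. So
$$\mathbf E[J(G)\mid\mathcal T_j]\le16+\mathbf E[I_{j+1}(G)^4\mid\mathcal T_j].$$

Condition on $\mathcal T_{j+1}$, and let $N$ be the number of occurrences of $x_{j+1}$ in $F$. Let $G_0$ consist of the clauses of $G$ that avoid $x_{j+1}$. Substituting either value for $x_{j+1}$ turns $G$ into $G_0\wedge C_1\wedge\dots\wedge C_d$, where $d\le N$ and the $C_a$ are $(j+1)$-remainders. Each $G_a=G_0\wedge C_1\wedge\dots\wedge C_a$ is a level-$(j+1)$ formula. Let $\Delta_a=\Delta(G_{a-1},C_a)$, with superscripts $\pm$ for the two values. By telescoping,
$$I_{j+1}(G)\le2+\Bigl|\sum_a\Delta_a^+\Bigr|+\Bigl|\sum_a\Delta_a^-\Bigr|.$$
If either substitution is unsatisfiable, the left side is zero.

To apply Lemma 3.9 we must bound $J(G_{a-1}\wedge\ell)$. Fixing a variable that does not occur in a formula cannot increase $J$. This covers literals on $x_1,\dots,x_{j+1}$. By exchangeability, any other literal may be taken to be on $x_{j+2}$. Then $G_{a-1}\wedge\ell$ is equivalent to $G'\wedge\ell$ for a level-$(j+2)$ formula $G'$, and $J(G'\wedge\ell)\le J(G')$.

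Suppose that all $(j+1)$-remainders have width at least $0.9k$. Use Lemma 3.9(ii) when $\mu_{G_{a-1}}$ is spread, and $|\Delta_a|^4\le16n^2\le2^{-3k}n^3$ otherwise. This gives
$$\mathbf E[|\Delta_a|^4\mid\mathcal T_{j+1}]\le2^{-3k}\Gamma,\qquad\Gamma=1+2\Phi_{j+1}+\mathbf E[\Phi_{j+2}\mid\mathcal T_{j+1}]+n^3P_{j+1}.$$
Split each $\Delta_a$ into its mean given $G_0,C_1,\dots,C_{a-1}$ and a martingale difference. By Lemma 3.9(i) and Burkholder's inequality, the conditional $L^4$ norm of $\sum_a\Delta_a$ is at most $(N2^{-k/2}+2A_4\sqrt N)(2^{-3k}\Gamma)^{1/4}$. Consequently, for an absolute constant $A'\ge1$,
$$\mathbf E[I_{j+1}(G)^4\mid\mathcal T_{j+1}]\le128+g\Gamma,\qquad g=A'2^{-3k}(N^2+2^{-2k}N^4).$$
This bound also holds when some remainder has width below $0.9k$. In that case $P_{j+1}=1$, so either $N=0$ and $I_{j+1}(G)\le2$, or $g\Gamma\ge16n^2$.

Given $\mathcal T_j$, the variable $N$ is dominated by a binomial variable of mean at most $2k2^k$. Hence $\mathbf E[g^2\mid\mathcal T_j]^{1/2}=O(k^42^{-k})\le1/100$. We have shown
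$$\Phi_j\le144+\mathbf E[g\Gamma\mid\mathcal T_j].$$

We finish by proving, by downward induction, that
$$\Phi_j\le200+16n^22^{j-M}+n^3P_j^{1/2}.$$
For $j=M$ and $j=M+1$ this follows from $J\le16n^2$. For $j<M$, the induction hypothesis and Jensen's inequality give
$$\Gamma\le601+8\cdot16n^22^{j-M}+4n^3P_{j+1}^{1/2}.$$
By Cauchy–Schwarz, $\mathbf E[g\mid\mathcal T_j]\le1/100$ and $\mathbf E[gP_{j+1}^{1/2}\mid\mathcal T_j]\le P_j^{1/2}/100$. This completes the induction, and $j=0$ gives $\mathbf EJ(F)\le220$. $\square$

## 4 Learning random DNF

From now on $F$ has $t$ clauses and $\mu=\mu_F$. By Lemmas 3.2, 3.3 and 3.8, $F$ is good with probability $1-o(1)$, whether the clauses are short or long.

The algorithm draws $\lceil n^{2c_1+1}\rceil$ examples. Let $\hat\mu$ be their empirical distribution. The procedures in Sections 4.1 and 4.2 use the means of polynomially many fixed functions with values in $[-1,1]$. By Hoeffding's inequality, with probability $1-o(1)$ all these means are estimated to within $n^{-c_1}/5$. We assume that this holds.

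When we analyze a clause $C$ of $F$, we let $F'$ be the conjunction of the other $t-1$ clauses, and we put $\nu=\mu_{F'}$. Thus $C$ is independent of $\nu$, and $\mu=(\nu\mid C)$.

### 4.1 Identifying co-occurring literals in short clauses

For every tuple $(a_1,\dots,a_{41})$ of literals, do the following.

- For each literal $\ell$, let $\hat\nu(\ell)$ be the median of $\hat\mu(\ell\mid a_1),\dots,\hat\mu(\ell\mid a_{41})$.
- Take the $k$ literals with the largest values of $\hat\mu(\ell)/\hat\nu(\ell)$. If their variables are distinct, add their disjunction to a list of candidates.

A tuple that leads to a division by zero is skipped.

**Lemma 4.1.** *For short clauses, with probability $1-o(1)$ the list contains every clause of $F$.*

*Proof.* Fix a clause $C$, and let $a_1,\dots,a_{41}$ be its first 41 literals. Call variables $x_i,x_j$, possibly equal, *correlated* if $|\Sigma(\nu)_{ij}|>n^{-0.04}$. We claim that the following hold with probability $1-O(n^{-1.2})$.

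1. $F'$ is good, and the largest eigenvalue of $\Sigma(\nu)$ is at most $n^{0.8}$.
2. Every literal $\ell$ has $\nu(\ell)\ge n^{-0.01}$, and every $\ell\notin C$ has $\nu(\ell\wedge\neg C)\ge n^{-0.01}$.
3. Every variable is correlated with at most 20 of the variables of $a_1,\dots,a_{41}$.

The first follows from Lemma 3.8, Theorem 3.10 and Markov's inequality. The second follows from Corollary 3.7(iii), applied to $F'$ with $C$ fixed.

For the third, item 1 gives $\sum_i\Sigma_{ij}^2=(\Sigma^2)_{jj}\le n^{0.8}\Sigma_{jj}\le n^{0.8}$. So each variable is correlated with at most $n^{0.88}$ variables. Since $C$ is independent of $\nu$, item 3 then fails with probability at most $n\cdot2^{41}n^{-0.12\cdot21}=O(n^{-1.5})$.

Since $t\le n^{1.005}$, with probability $1-o(1)$ all three items hold for every clause. Assume so.

Each $a_i$ implies $C$, so $\mu(\ell\mid a_i)=\nu(\ell\mid a_i)$ and $\mu(a_i)\ge\nu(a_i)\ge n^{-0.01}$. If the variables of $a_i$ and $\ell$ are not correlated, then
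$$|\nu(\ell\mid a_i)-\nu(\ell)|\le\frac{n^{-0.04}}{4\nu(a_i)}\le\frac{n^{-0.03}}4.$$
This holds for a majority of the indices $i$. Allowing for sampling error, we get $|\hat\nu(\ell)-\nu(\ell)|\le n^{-0.03}\le n^{-0.02}\nu(\ell)$.

Bayes' rule gives $\nu(C)\mu(\ell)=\nu(\ell)\nu(C\mid\ell)$. Therefore
$$\nu(C)\cdot\frac{\hat\mu(\ell)}{\hat\nu(\ell)}=\nu(C\mid\ell)\pm O(n^{-0.02}).$$
If $\ell\in C$, then $\nu(C\mid\ell)=1$. If $\ell\notin C$, then $\nu(C\mid\ell)\le1-n^{-0.01}$ by item 2. So the $k$ largest ratios belong to the literals of $C$. $\square$

### 4.2 Identifying co-occurring literals in long clauses

For long clauses, a pair of variables may occur together many times. On the other hand, $\delta\le n^{-\gamma/200}$ is now polynomially small, so the overlap bound alone controls correlations of higher order. Put
$$\tau=n^{-c_1},\qquad d=\lceil200(2c_1+K+3)/\gamma\rceil.$$
Then $d$ depends only on $K$, so we may assume $d\le k$. Also $\delta^d\le\tau^2n^{-K-3}$. Write $\chi_S=\prod_{i\in S}x_i$, and let $\mathbf 1_\ell$ be the indicator that $\ell$ is true.

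For every set $S$ of $d$ variables, take the $k$ literals with the smallest values of $|\hat\mu(\mathbf 1_\ell\chi_S)|$. If their variables are distinct, add their disjunction to the list of candidates.

**Lemma 4.2.** *For long clauses, with probability $1-o(1)$ the list contains every clause of $F$.*

*Proof.* Deleting a clause cannot decrease $Z$. So by Lemmas 3.2 and 3.3, with probability $1-o(1)$ all $t$ formulas $F'$ are good.

Fix a clause $C$, and let $S$ consist of its first $d$ variables. Suppose that $F'$ is good, so that $\nu$ is spread. Compare $S$ with $d$ independent uniform indices. For every literal $\ell$ this gives
$$\mathbf E_S\,\nu(\mathbf 1_\ell\chi_S)^2\le2\,\mathbf E_{x,x'\sim\nu}\bigl[\mathbf 1_\ell(x)\mathbf 1_\ell(x')R(x,x')^d\bigr]\le4\delta^d.$$
By Markov's inequality, $|\nu(\mathbf 1_\ell\chi_S)|\le\tau/4$ for all $\ell$, except with probability $O(n^{-K-2})$. By Corollary 3.7(i), the probability that $F'$ is good and some $\ell\notin C$ has $\nu(\ell\wedge\neg C)<\tau$ is at most $2n^{1-0.8k}$. Since $t\le n^{K+1}$, with probability $1-o(1)$ neither failure occurs for any clause.

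The function $\chi_S$ is constant on the event $\neg C$. So, for one choice of sign,
$$\nu(C)\,\mu(\mathbf 1_\ell\chi_S)=\nu(\mathbf 1_\ell\chi_S)\pm\nu(\ell\wedge\neg C).$$
The right side has absolute value at most $\tau/4$ for $\ell\in C$, and at least $3\tau/4$ for $\ell\notin C$. Since $\nu(C)\le1$, the values $|\mu(\mathbf 1_\ell\chi_S)|$ in the two groups are separated by at least $\tau/2$. Estimates accurate to $\tau/5$ preserve this order. $\square$

### 4.3 Forming the hypothesis

The last step is Valiant's elimination rule [18], applied only to our list. Discard every candidate that some example falsifies. Output the DNF whose terms are the negations of the remaining clauses.

**Theorem 4.3.** *For every positive integer $K$ there are constants $k_0$ and $c$, and an algorithm, with the following property. Let $\gamma=1/(100K)$, and suppose that*
$$k_0\le k\le K\log n,\qquad 1\le t\le(1-2^{-\gamma k})\,2^kn\ln2.$$
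*Let $f$ be drawn from $\mathcal D_n^{t,k}$. Given $n$, $k$ and independent uniformly random negative examples of $f$, the algorithm runs in time $n^c$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $k$ and $t$, it outputs exactly the set of terms of $f$.*

*Proof.* By Lemmas 4.1 and 4.2, with probability $1-o(1)$ the list contains all clauses of $F$. No example falsifies any of them.

By Corollary 3.7(ii), with probability $1-o(1)$ every other clause of width $k$ is falsified by at least an $n^{-c_1}$ fraction of the solutions. In that case, the probability that some such clause is satisfied by the whole sample is at most $n^k\exp(-n^{c_1+1})=o(1)$. This bound covers all clauses of width $k$, so it does not matter that the list was built from the same sample.

The algorithm uses $\lceil n^{2c_1+1}\rceil$ examples and tries at most $(2n)^{41}$ tuples or $n^d$ sets. Since $c_1$ and $d$ depend only on $K$, so does the exponent of the running time. $\square$

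## 5 Future work

The exponent $c$ is large because Corollary 3.7(ii) is weak. For fixed $k$, do $n^{o(1)}$ examples and nearly quadratic time suffice throughout our range of densities? Our proofs also need $k$ to be large, and they say nothing about random 3-CNF.

For fixed $k$, a window of relative width about $2^{-\gamma k}$ remains between our bound and the satisfiability threshold. It is natural to ask whether exact learning from polynomially many examples ends at the condensation threshold of [9].

Finally, we have used the random signs throughout. The negative examples of a random monotone DNF are the independent sets of a random hypergraph, and it would be interesting to know the densities at which that hypergraph can be recovered efficiently.
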